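\documentclass{llncs}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\prob}{P}
\newcommand{\dr}{{\tt r}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\half}{\mathbf{\tfrac12}}

\begin{document}

\title{A Short Proof of the Second Moment Bound for Regular Random $k$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Rathi, Aurell, Rasmussen and Skoglund showed for every $k\geq 3$ that a regular
random $k$-SAT formula is satisfiable with probability bounded away from zero,
provided that overlap $n/2$ uniquely maximizes the growth rate of the terms of
the second moment. We give a short, self-contained proof under the same
hypothesis, treating strictly regular and $2$-regular formulas together. We
write the normalized second moment as the mean of a likelihood ratio evaluated
at a weighted sum of independent signs, and we bound this ratio by one explicit
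change of measure. This replaces the multidimensional saddle point analysis and
Laplace's method.

The lower bound on the probability has the form $\sqrt{1-\kappa}$ with an
explicit $\kappa$. It equals the original constant (in the $2$-regular case,
after two misprints are corrected). We also show that the hypothesis forces
$\kappa<1$, a point which the original proof does not check.
\end{abstract}

\section{Regular Formulas and Background}

A $k$-SAT formula on $n$ Boolean variables is an AND of $m$ clauses, each an OR
of $k$ literals. An assignment is a {\it solution} if it makes some literal of
every clause true. It is a Not-All-Equal (NAE) solution if it also makes some
literal of every clause false. We write $N$ for the number of solutions, $+1$
for true and $-1$ for false. Throughout, $k\geq3$ and the density $\alpha>0$
are fixed, and $n\to\infty$ with $m/n\to\alpha$.

In the regular model of Boufkhad et al.\ \cite{BDIS05}, variable $j$ occurs
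$d_j$ times positively and $d_j$ times negatively. A uniformly random
permutation places the $M=km=\sum_j 2d_j$ occurrences in the $M$ slots of the
clauses. As in \cite{RARS10}, a variable may be repeated within a clause. Put
$\dr=\lfloor k\alpha/2\rfloor$, let $n_d$ count the variables with $d_j=d$, and
let $\Lambda_d=\lim n_d/n$. The formula is {\it strictly regular} if every
$d_j$ equals $\dr$. It is {\it $2$-regular} if every $d_j$ is $\dr$ or $\dr+1$
and $\Lambda_\dr,\Lambda_{\dr+1}>0$. The index $d$ always runs over the one or
two degrees present. The threshold $\alpha^*$ is the least density beyond which
formulas are unsatisfiable with high probability (w.h.p.).

Two assignments have {\it overlap} $i=(i_d)$ if they agree on exactly $i_d$
variables of degree $d$. Let $S(i)$ be the expected number of ordered pairs of
solutions with overlap $i$, so that $E(N^2)=\sum_i S(i)$. For
$\gamma=(\gamma_d)$ with entries in $[0,1]$, the growth rate of these terms is
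\[
 g(\gamma)=\limsup_{n\to\infty,\; i_d/n_d\to\gamma_d}\frac{\ln S(i)}{n}.
\]
Let $\half$ be the vector with all entries $1/2$. The {\it dominance condition}
is
\begin{equation}\label{eq:dom}
 g(\gamma)<g(\half)\qquad\text{for all }\gamma\neq\half .
\end{equation}

The second moment method was developed for uniform random $k$-SAT by
Achlioptas, Moore and Peres \cite{AcM06,AcP04}. Rathi et al.\ \cite{RARS10}
brought it to regular formulas. Their main result, Theorems~2 and~3 of
\cite{RARS10}, states that (\ref{eq:dom}) implies satisfiability with uniform
positive probability (w.u.p.p.), with an explicit constant. They evaluate
$S(i)$ by quoting a multidimensional saddle point theorem and its local limit
refinement, and then sum by Laplace's method, once for each kind of formula.
They assume that w.u.p.p.\ can be upgraded to w.h.p.; we do not prove this
upgrade either.

More is known for strictly regular formulas when $k$ is large. Coja-Oghlan and
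Panagiotou \cite{CoP16} located the threshold. Up to slightly below it,
Coja-Oghlan and Wormald \cite{CoW18} found the limit law of $N/E(N)$ and proved
satisfiability w.h.p. Their second moment argument splits $N$ according to the
frequencies of the $2^k-1$ satisfying clause patterns, and uses estimates from
\cite{CoP13} and a central limit theorem for random permutations.

We reprove the result of \cite{RARS10} for all $k\geq3$. Let $\beta$ be the
root in $(0,1)$ of $\beta=((1+\beta)/2)^k$. It exists and is unique, because
the right side is strictly convex, is positive at $0$, and has value $1$ and
slope $k/2>1$ at $1$. Define
\begin{equation}\label{eq:kappa}
 a=(k-1)\beta^2,\qquad D=\lim_{n\to\infty}\frac1M\sum_j(2d_j)^2,\qquad
 \kappa=(D-1)a .
\end{equation}
For strictly regular formulas $D=2\dr$. We show that (\ref{eq:dom}) implies
$\liminf\prob(N>0)\geq\sqrt{1-\kappa}>0$.

Three observations shorten the proof. First, the degrees enter the normalized
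second moment only through a weighted sum $W$ of independent signs, so the two
kinds of formulas need no separate treatment. Second, an upper bound on the
central terms suffices. We can therefore use an explicit tilt in one parameter,
with no system of saddle point equations, and the only local estimate needed
for it is a bound on the largest atom of a sum. Third, the resulting bound has
the form $Ce^{cW^2}$, whose mean is estimated in one line.

The tools themselves are known. The clause law $\nu$ below is the weighting of
\cite{AcP04} and the saddle point of \cite{RARS10}, in the probabilistic form
of \cite{CoP13,CoW18}. Lemma~\ref{lem:atom} is the textbook Fourier argument
behind the local limit theorem, and the tilt is Cram\'er's. The last average is
bounded by the Hubbard--Stratonovich identity, in the spirit of the subgaussian
method of \cite{PWBM18}. For strictly regular formulas and large $k$, the
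constant $(1-\kappa)^{-1/2}$ appears in \cite[Proposition~2.4]{CoW18}.

We begin with the first moment, which also bounds the threshold from above.

\section{First Moment via Truth Patterns}

The {\it pattern} of an assignment is the vector in $\{\pm1\}^M$ of the truth
values in the slots. Let $\cB$ be the set of vectors with exactly $M/2$ entries
$+1$. Let $\cA\subseteq\cB$ consist of those with a $+1$ in every clause. The
pattern of a fixed assignment is uniform on $\cB$, so
\begin{equation}\label{eq:first}
 E(N)=2^n|\cA|/|\cB| .
\end{equation}
Since $|\cA|\leq(2^k-1)^m$ and $|\cB|\geq 2^M/(M+1)$, Markov's inequality
already gives $\alpha^*\leq 2^k\ln 2$.

To describe $\cA$, take $k$ independent signs, each equal to $-1$ with
probability $(1+\beta)/2$. They are all $-1$ with probability $\beta$. Let
$\nu$ be their law conditioned on this not happening. If $\xi$ has law $\nu$,
a product of $j$ distinct coordinates has mean
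$(-1)^j(\beta^j-\beta)/(1-\beta)$. In particular,
\begin{equation}\label{eq:moments}
 E(\xi_1)=0,\qquad E(\xi_1\xi_2)=-\beta,\qquad E(\xi_1\xi_2\xi_3)\neq0 .
\end{equation}
Thus the number $U$ of true entries of $\xi$ has mean $k/2$. We call its
variance $b$. The product law $\nu^m$ gives every element of $\cA$ the same
mass $2^{-M}(1-\beta^2)^{M/2}(1-\beta)^{-m}$. Conditioned on having $M/2$ true
entries, it is therefore uniform on $\cA$.

The following lemma serves for both moments.

\begin{lemma}[Largest atom]\label{lem:atom}
Let $\mu$ be a law with covariance matrix $\Gamma$ and finite support
$F\subset\mathbb{Z}^\ell$. Suppose that $F$ contains a point $w$ and its
neighbors $w+e_1,\dots,w+e_\ell$. Let $\mu_m\to\mu$ be laws on $F$, and let $Z$
be the sum of $m$ independent samples from $\mu_m$. Then, uniformly in $z$,
\[
 \prob(Z=z)\leq\frac{1+o(1)}{\sqrt{(2\pi m)^\ell\det\Gamma}} .
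\]
Equality holds at $z=E(Z)$ if this is an integer point.
\end{lemma}
\begin{proof}
Let $\varphi_m$ be the characteristic function of a centered sample. Keeping
only the pairs $(w,w+e_j)$ in the sum below, we find $c>0$ such that, for large
$m$ and $y\in[-\pi,\pi]^\ell$,
\[
 |\varphi_m(y)|^2=1-\sum_{u,u'\in F}\mu_m(u)\mu_m(u')
 \bigl(1-\cos\langle y,u-u'\rangle\bigr)\leq e^{-c|y|^2}.
\]
Fourier inversion gives
\[
 \prob(Z=z)=\frac{1}{(2\pi\sqrt m)^{\ell}}\int_{[-\pi\sqrt m,\pi\sqrt m]^\ell}
 \varphi_m(y/\sqrt m)^m\,e^{-\mathrm{i}\langle y,z-E(Z)\rangle/\sqrt m}\,dy .
\]
The first factor of the integrand is at most $e^{-c|y|^2/2}$ in modulus, and it
tends to $e^{-\langle y,\Gamma y\rangle/2}$ by Taylor's formula. The second
factor has modulus $1$, and equals $1$ at $z=E(Z)$. Both claims follow by
dominated convergence. \qed
\end{proof}

Since $U$ takes the values $1$ and $2$, the lemma applies to its law. Together
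with (\ref{eq:first}), it yields
\begin{equation}\label{eq:phi}
 \nu^m(\cA)=\frac{1+o(1)}{\sqrt{2\pi mb}},\qquad
 \frac{\ln E(N)}{n}\to\phi\triangleq
 \ln2+\alpha\ln(1-\beta)-\frac{k\alpha}{2}\ln(1-\beta^2).
\end{equation}
We now turn from single patterns to pairs.

\section{Second Moment via a Likelihood Ratio}

Let $p_\cA(t)$ be the probability that two independent uniform elements of
$\cA$ have inner product $t$, and define $p_\cB(t)$ likewise. We consider only
$|t|\leq M$ with $t\equiv M \pmod 4$, and we put $L(t)=p_\cA(t)/p_\cB(t)$.

\begin{lemma}\label{lem:identity}
Let $t(i)=\sum_d 2d(2i_d-n_d)$, and let $W=\sum_j2d_js_j$, where the $s_j$ are
independent uniform signs. Then
\begin{equation}\label{eq:identity}
 \frac{S(i)}{E(N)^2}=L(t(i))\,2^{-n}\prod_d\binom{n_d}{i_d},
 \qquad \frac{E(N^2)}{E(N)^2}=E\bigl(L(W)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
The patterns of two assignments with overlap $i$ have inner product $t=t(i)$.
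Permutations of the slots act transitively on the pairs in $\cB^2$ with this
inner product, so the pair of patterns is uniform among them. Both assignments
are therefore solutions with probability
$|\cA|^2p_\cA(t)/(|\cB|^2p_\cB(t))$. Multiplying by the number
$2^n\prod_d\binom{n_d}{i_d}$ of such pairs of assignments and using
(\ref{eq:first}) gives the first identity. Summing over $i$ gives the second.
\qed
\end{proof}

The denominator of $L$ is explicit. Let
\[
 I(\rho)=\tfrac{1+\rho}{2}\ln(1+\rho)+\tfrac{1-\rho}{2}\ln(1-\rho)
 =\rho^2/2+O(\rho^4).
\]
If $t/M\to\rho\in(-1,1)$, then Stirling's formula gives
\begin{equation}\label{eq:pB}
 p_\cB(t)=\binom{M/2}{(M+t)/4}^2\bigg/\binom{M}{M/2}
 =\frac{4+o(1)}{(1-\rho^2)\sqrt{2\pi M}}\;e^{-MI(t/M)} .
\end{equation}

For the numerator, draw $\xi$ and $\eta$ independently from $\nu$. Let $U$,
$U'$ and $V$ count the positions which are true in $\xi$, in $\eta$ and in
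both. Let $Z$ be the sum of $m$ independent copies of $(U,U',V)$. Then
\begin{equation}\label{eq:pA}
 p_\cA(t)=\frac{\prob(Z=z_t)}{\nu^m(\cA)^2},\qquad
 z_t=\Bigl(\frac M2,\frac M2,\frac{M+t}{4}\Bigr).
\end{equation}
As $k\geq3$, the vector $(U,U',V)$ takes the values
\begin{equation}\label{eq:four}
 (1,1,0),\quad(2,1,0),\quad(1,2,0),\quad(1,1,1),
\end{equation}
so its law meets the hypothesis of Lemma~\ref{lem:atom}. Put
$T=\langle\xi,\eta\rangle=k-2U-2U'+4V$. By (\ref{eq:moments}),
$E(T\mid\xi)=E(T\mid\eta)=0$. Hence $U$, $U'$ and $T$ are uncorrelated. Also
\[
 v\triangleq E(T^2)=\sum_{j,l}\bigl(E(\xi_j\xi_l)\bigr)^2=k(1+a).
\]
The covariance matrix of $(U,U',V)$ therefore has determinant $b^2v/16$.

\begin{lemma}[Gaussian bound]\label{lem:gauss}
Fix $\lambda>a/(1+a)$. For every sequence $t=o(n)$,
\[
 L(t)\leq\frac{1+o(1)}{\sqrt{1+a}}\;e^{\lambda t^2/(2M)} .
\]
\end{lemma}
\begin{proof}
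Put $\theta=t/(mv)$, and let $\prob_\theta$ be obtained by reweighting each
pair $(\xi,\eta)$ by $e^{\theta T}/E(e^{\theta T})$. On the event $Z=z_t$ the
$m$ copies of $T$ sum to $t$, so
\[
 \prob(Z=z_t)=E(e^{\theta T})^m\,e^{-\theta t}\,\prob_\theta(Z=z_t).
\]
Since $\theta\to0$, we have $\ln E(e^{\theta T})=(1+o(1))v\theta^2/2$, and
Lemma~\ref{lem:atom} bounds the last factor by
$(4+o(1))/\sqrt{(2\pi m)^3b^2v}$. By (\ref{eq:phi}) and (\ref{eq:pA}),
\[
 p_\cA(t)\leq\frac{4+o(1)}{\sqrt{2\pi mv}}\;e^{-(1+o(1))t^2/(2mv)} .
\]
Divide by (\ref{eq:pB}) with $\rho=0$, and use $mv=M(1+a)$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $k\geq3$, and suppose that the strictly regular or $2$-regular model with
density $\alpha$ satisfies the dominance condition (\ref{eq:dom}). Then
$\kappa<1$ and
\begin{equation}\label{eq:main}
 \liminf_{n\to\infty}\prob(N>0)\geq\sqrt{1-\kappa}.
\end{equation}
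Consequently $\alpha^*$ is at least the supremum of the densities satisfying
(\ref{eq:dom}). In particular $\alpha^*\geq2\dr^*/k$, where $\dr^*$ is the
largest degree at which the strictly regular model satisfies (\ref{eq:dom}).
\end{theorem}
\begin{proof}
{\it Step 1: distant overlaps.} If $i_d/n_d\to1/2$ for all $d$, then
$t(i)=o(n)$, and $S(i)/E(N)^2\leq1/p_\cB(t(i))=e^{o(n)}$. Hence
$g(\half)\leq2\phi$, and (\ref{eq:dom}) gives
\begin{equation}\label{eq:dom2}
 g(\gamma)<2\phi\qquad\text{for all }\gamma\neq\half .
\end{equation}
Fix $\varepsilon>0$. For large $n$, every $i$ with $|t(i)|>\varepsilon n$ has
$S(i)/E(N)^2\leq n^{-3}$. Otherwise, along a subsequence of exceptions,
$(i_d/n_d)$ would converge to some $\gamma\neq\half$ with $g(\gamma)\geq2\phi$.
There are $O(n^2)$ overlaps, so the event $|W|>\varepsilon n$ contributes
$o(1)$ to $E(L(W))$. This remains true if $\varepsilon=\varepsilon_n$ tends to
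zero slowly enough.

\smallskip\noindent
{\it Step 2: central overlaps.} Suppose that $\kappa<1$, which Step~3 will
justify. This says that $a/(1+a)<1/D$. Choose $\lambda$ strictly between these
two numbers. Apply Lemma~\ref{lem:gauss} to the $t$ which maximizes
$L(t)e^{-\lambda t^2/(2M)}$ on $|t|\leq\varepsilon_nn$. We obtain
\[
 \frac{E(N^2)}{E(N)^2}\leq
 \frac{1+o(1)}{\sqrt{1+a}}\;E\bigl(e^{\lambda W^2/(2M)}\bigr)+o(1).
\]
Let $G$ be an independent standard Gaussian, and let
$D_n=\sum_j(2d_j)^2/M$. Averaging over the signs with $\cosh x\leq e^{x^2/2}$
gives, for large $n$,
\[
 E\bigl(e^{\lambda W^2/(2M)}\bigr)=E\bigl(e^{GW\sqrt{\lambda/M}}\bigr)
 \leq E\bigl(e^{\lambda D_nG^2/2}\bigr)=(1-\lambda D_n)^{-1/2}.
\]
Letting $n\to\infty$ and then $\lambda\downarrow a/(1+a)$, we find
\[
 \limsup_{n\to\infty}\frac{E(N^2)}{E(N)^2}\leq(1+a-aD)^{-1/2}=(1-\kappa)^{-1/2}.
\]
The Cauchy--Schwarz inequality $\prob(N>0)\geq E(N)^2/E(N^2)$ now gives
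(\ref{eq:main}).

\smallskip\noindent
{\it Step 3: $\kappa<1$.} For a small fixed $\theta>0$, put
$\rho=(1+a)\theta$ and $\gamma_d=1/2+d\rho/D$. Take
$i_d=\lfloor\gamma_dn_d\rfloor$ and $t=t(i)$, so that $t/M\to\rho$. Let $\mu$
be the law with density $1+\theta T$ with respect to $\nu\otimes\nu$. It has
full support, and it gives $(U,U',T)$ the mean $(k/2,k/2,k\rho)$.

Round $m\mu$ to integer counts with total $m$. The corresponding value of $Z$
is $z_t+o(n)$, and $o(n)$ exchanges among the four values (\ref{eq:four}) make
it exactly $z_t$. By Stirling's formula, the resulting counts occur under
$(\nu\otimes\nu)^m$ with probability $e^{-mK+o(n)}$, where $K$ is the relative
entropy
\[
 K=E\bigl((1+\theta T)\ln(1+\theta T)\bigr)
 =\frac{v\theta^2}{2}-\frac{E(T^3)\theta^3}{6}+O(\theta^4).
\]
So $p_\cA(t)\geq e^{-mK+o(n)}$. By (\ref{eq:identity}) and (\ref{eq:pB}),
\begin{align*}
 g(\gamma)-2\phi&\geq k\alpha I(\rho)-\sum_d\Lambda_dI(2d\rho/D)-\alpha K\\
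 &=\frac{k\alpha\rho^2}{2}\Bigl(\frac{a}{1+a}-\frac1D\Bigr)
   +\frac{\alpha E(T^3)}{6}\,\theta^3+O(\theta^4).
\end{align*}
If $\kappa\geq1$, the first term is non-negative. Moreover
$E(T^3)=\sum_{j,l,s}(E(\xi_j\xi_l\xi_s))^2>0$ by (\ref{eq:moments}). For small
$\theta$ this contradicts (\ref{eq:dom2}), so $\kappa<1$.

The formula is thus satisfiable w.u.p.p., and so $\alpha\leq\alpha^*$. \qed
\end{proof}

The proof is complete. It remains to compare Theorem~\ref{thm:main} with the
statements in \cite{RARS10}.

\section{Bounds on Threshold in Their Original Form}

\paragraph{The constants.}
The saddle point of \cite{RARS10} is $x_k=(1-\beta)/(1+\beta)$, because $\nu$
is proportional to $x_k^U$ on satisfying patterns and $E(U)=k/2$. In the
notation of that paper, $b_q(x_k)=b$, and $B_f=B_f(x_k,x_k^2,x_k)$ is the
covariance matrix of $(U-V,V,U'-V)$. A step $u=(-1,1,-1)$ in these coordinates
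changes $(U,U',T)$ by $(0,0,4)$. Hence
\[
 |B_f|=b^2v/16,\qquad C_f\triangleq uB_f^{-1}u^T=16/v .
\]
The bound in \cite[Theorem~2]{RARS10} is $2\sqrt{|B_f|}/(\sigma_sb\sqrt k)$,
where
\[
 \sigma_s^{-2}=4+\frac{k\dr}{2}C_f-8\dr=\frac{4(1-\kappa)}{1+a}.
\]
It therefore equals $\sqrt{1-\kappa}$. The bound in \cite[Theorem~3]{RARS10} is
$\sqrt{|B_f|\Lambda_\dr\Lambda_{\dr+1}}/(b\sqrt{k|\Sigma|})$, where $\Sigma$
should be given by
\[
 \Sigma^{-1}=\begin{bmatrix}4/\Lambda_\dr&0\\0&4/\Lambda_{\dr+1}\end{bmatrix}
 +\frac2\alpha\Bigl(\frac{C_f}{2}-\frac8k\Bigr)
 \begin{bmatrix}\dr^2&\dr(\dr+1)\\ \dr(\dr+1)&(\dr+1)^2\end{bmatrix}.
\]
This matrix has determinant $16(1-\kappa)/(\Lambda_\dr\Lambda_{\dr+1}(1+a))$,
so the bound is again $\sqrt{1-\kappa}$. The printed definition of $\Sigma$
interchanges its entries $B$ and $C$, and it has $4/k$ in place of $8/k$. With
the entries in their proper places, $4/k$ would make the bound exceed $1$.

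\paragraph{The hypothesis.}
In \cite{RARS10} the growth rate is an ordinary limit. Our upper limit has the
same value. Indeed, let $t/M\to\rho$, and let $J$ be the least relative entropy
with respect to $\nu\otimes\nu$ among laws giving $(U,U',T)$ the mean
$(k/2,k/2,k\rho)$. Sorting outcomes by their empirical law gives
$p_\cA(t)\leq e^{-mJ+o(n)}$. For $|\rho|<1$, laws of full support are dense
among these laws, so the rounding in Step~3 gives the reverse inequality. For
$t=\pm M$ the same rounding works with the pairs $(\xi,\pm\xi)$ alone. By
(\ref{eq:identity}), $g(\gamma)$ is therefore the limit along
$i_d=\lfloor\gamma_dn_d\rfloor$.

Table~\ref{tb:values} evaluates (\ref{eq:main}) at some of the degrees for
which \cite{RARS10} reports dominance.

\begin{table}[h]
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$k$ & $\dr^*$ & $2\dr^*/k$ & $\kappa$ & $\sqrt{1-\kappa}$\\ \hline
$3$ & $4$ & $2.666$ & $0.780$ & $0.468$\\ \hline
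$4$ & $16$ & $8$ & $0.710$ & $0.538$\\ \hline
$7$ & $296$ & $84.571$ & $0.242$ & $0.870$\\ \hline
$10$ & $3524$ & $704.8$ & $0.061$ & $0.968$\\ \hline
\end{tabular}
\end{center}
\caption{Strictly regular formulas, with decimals truncated. The degrees
$\dr^*$ come from the computations in \cite{RARS10}, which we have not
repeated.}\label{tb:values}
\end{table}

\paragraph{NAE-satisfiability.}
The theorems of \cite{RARS10} are stated for satisfiability and are then also
applied to NAE solutions. For these, let $\nu$ be uniform on the $2^k-2$
non-constant clause patterns. Then $E(\xi_1)=0$ and
$E(\xi_1\xi_2)=-1/(2^{k-1}-1)$. Our argument applies with
\[
 a=(k-1)/(2^{k-1}-1)^2,\qquad \phi=\ln2+\alpha\ln(1-2^{1-k}),
\]
except that now $E(T^3)=0$, so Step~3 gives only $\kappa\leq1$. Dominance thus
implies (\ref{eq:main}) for NAE solutions too, and the bound is positive unless
$\kappa=1$. For $k=3$ and $\dr=3$ we get $\kappa=10/9$, so dominance fails
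there. The entry $\dr^*_{\mathrm{NAE}}=3$ for $k=3$ in \cite[Table~1]{RARS10}
is therefore too large.

\end{document}
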